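\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Er}{E_{\mathrm{rem}}}
\newcommand{\Gr}{\Gamma_{\mathrm{rem}}}
\newcommand{\Ton}{T_{\mathrm{on}}}
\newcommand{\Toff}{T_{\mathrm{off}}}
\newcommand{\RU}{\mathsf{ROUND\_UP}}

\title{The Optimal Competitive Ratio for Transmitter-Receiver Energy Harvesting with a Finite Set of Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transmitter and a receiver, both harvesting energy into unlimited batteries and run by one controller, must deliver a fixed message over a static channel as early as possible. When every transmit power is allowed, the best online competitive ratio is known to be two. We determine the best ratio when the online and offline policies use the same finite table of $K$ powers, for every such table and every strictly concave increasing rate function. A lower bound for randomized algorithms is met exactly by a deterministic rule with two threshold tests. The ratio is $1$ for $K=1$, lies strictly between $3/2$ and $2$ otherwise, and can be computed by linear programming. For the AWGN channel with rates $\Delta,2\Delta,\dots,K\Delta$, $\Delta\ge1$, we obtain it in closed form. With two rates and $\Delta=1$, harvesting at the receiver raises the optimal ratio from $4/3$ to $9/5$.
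\end{abstract}

\begin{IEEEkeywords}
Energy harvesting, discrete rates, online algorithm, competitive ratio, lower bound.
\end{IEEEkeywords}

\section{Introduction}
How quickly a message can be delivered on harvested energy is a basic question in energy harvesting communication. With harvesting at the transmitter alone, the offline problem was solved in \cite{YU}. A $2$-competitive online algorithm was given in \cite{Vaze}, and the factor $2$ was shown to be tight in \cite{ZZN}. Later work treats data arrivals \cite{RMA} and networks \cite{VP}.

Nagda, Satpathi and Vaze \cite{NSV} let the receiver harvest as well. Their receiver draws a fixed power while it is \textit{on}, so its harvest is a budget of listening time. Their online algorithm waits until the two budgets suffice for the whole message, and then transmits at the highest constant power that the stored energy can sustain to the end. It is again $2$-competitive, and the extended version \cite{SNV} proves a matching lower bound for deterministic algorithms.

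These results allow a continuum of powers, whereas a radio chooses from a finite table of modulation and coding modes. For a harvesting transmitter, finite tables have been studied offline in \cite{BG}, and for throughput under Markovian arrivals in \cite{BU}. To our knowledge, the optimal competitive ratio for a finite table has not been determined, and no ratio below $2$ has been proved for tables with two or more modes. In this paper we find exactly how far the guarantee of \cite{NSV} can be improved for each table. The offline benchmark uses the same table, and the rest of the model is that of \cite{NSV}.

The difficulty comes from the receiver. A slow mode saves transmitter energy, a fast mode saves receiver time, and an online algorithm does not know which resource will turn out to be scarce. Bits sent in the wrong mode can make delivery impossible, so in some states every competitive algorithm must stay silent although both batteries are charged. On the other hand, waiting until the whole message is affordable costs a factor of $2$ on every table. An optimal algorithm has to start earlier, and send only those bits that cannot endanger delivery.

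Our contributions are as follows.
\begin{itemize}
\item For each table we define a number $\rho$, and show that no online algorithm, even a randomized one, has competitive ratio below $\rho$ (Theorem~\ref{th:lower}). The same argument extends the lower bound of $2$ for a continuum of powers to randomized algorithms, for every strictly concave increasing rate function and every message size (Corollary~\ref{cor:cont}).
\item We give a deterministic algorithm with competitive ratio $\rho$ on every table (Theorem~\ref{th:upper}). It rounds the power of \cite{Vaze,NSV} up to the next mode, and transmits only if the receiver has more than enough time to finish in the mode above that one.
\item We show that $3/2<\rho<2$ for all tables with $K\ge2$ modes, and that two modes already realize every value in this range. For two modes we also find the optimal ratio with an unconstrained receiver (Theorem~\ref{th:value}). For the rate function $\log_2(1+p)$ and rates $\Delta,\dots,K\Delta$, with $\Delta\ge1$ and $K\ge2$, we prove (Theorem~\ref{th:awgn}) that
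\[
\rho=1+\frac{K(K-1)}{K^2-1-\sum_{i=1}^{K-1}2^{-i\Delta}}.
\]
\end{itemize}

\section{System Model}
Let $\cE(t)$ be the energy harvested by the transmitter in $[0,t]$, and $\Gamma(t)$ the \textit{on} time harvested by the receiver in $[0,t]$. The pair $(\cE,\Gamma)$ is the \textit{input}. Arrivals are arbitrary, with finitely many in any bounded interval. As in \cite{NSV,SNV}, both batteries are unlimited, and one controller sees both ends.

Power $p$ yields rate $g(p)$, where $g$ is increasing and strictly concave on $[0,\infty)$, and $g(0)=0$. We measure data in units of the message size, so the message has size $1$. The \textit{table} consists of powers $0<p_1<\dots<p_K$. In \textit{mode} $k\ge1$ the receiver is \textit{on}, the power is $p_k$, and the rate is $g_k=g(p_k)$. In mode $0$ both ends are \textit{off}, and $p_0=g_0=0$. Sending the whole message in mode $k\ge1$ takes energy and time
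\[
e_k=p_k/g_k,\qquad d_k=1/g_k .
\]
Thus $e_k$ strictly increases and $d_k$ strictly decreases in $k$. We set $e_0=0$, $d_0=\infty$ and $d_{K+1}=0$.

A policy is a measurable choice of mode $k(t)$, and switching is free. Let $U(t)$, $O(t)$ and $B(t)$ be the energy used, the \textit{on} time used, and the data sent by time $t$. The problem is
\begin{align}
\min\quad &T \label{pb}\\
\text{subject to}\quad &B(T)=1,\nonumber\\
&U(t)\le\cE(t),\quad O(t)\le\Gamma(t),\quad 0\le t\le T.\nonumber
\end{align}
We consider inputs on which some policy finishes, and write $\Toff$ for the infimum in \eqref{pb}.

An online algorithm knows the table, and chooses $k(t)$ from the arrivals up to time $t$. Its finish time $\Ton$ is infinite if it never finishes. It is $r$-competitive if $\Ton\le r\Toff$ on every input. A randomized algorithm is $r$-competitive if $\mathbb{E}[\Ton]\le r\Toff$ on every input fixed in advance. We write $x^+=\max(x,0)$.

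\section{Structure of Offline Policies}
In this section we measure the time that a policy loses by using the wrong modes, and use this to define $\rho$.

For $1\le m<K$, let $p\mapsto\alpha_m+\beta_mp$ be the line through $(p_m,g_m)$ and $(p_{m+1},g_{m+1})$. By strict concavity and monotonicity, $\alpha_m,\beta_m>0$. Let $\alpha_K=g_K$ and $\beta_K=0$. Then
\begin{equation}
\alpha_md_k+\beta_me_k=1,\quad k\in\{m,m+1\},\ k\le K. \label{eq:line}
\end{equation}
Define the \textit{loss} of mode $k$ relative to line $m$ as
\[
\ell_{m,k}=\frac{\alpha_m+\beta_mp_k-g_k}{\alpha_m},
\]
and put $\lambda_m=\ell_{m,m-1}$. Concavity gives $\ell_{m,k}\ge0$ and
\[
1=\ell_{m,0}>\ell_{m,1}>\dots>\ell_{m,m}=0 .
\]
Also $\ell_{m,m+1}=0$ if $m<K$. For a policy, let $L_m(t)=\int_0^t\ell_{m,k(u)}\,du$.

\begin{lemma}\label{lem:id}
For every policy, $1\le m\le K$ and $t\ge0$,
\[
t=\frac{B(t)-\beta_mU(t)}{\alpha_m}+L_m(t).
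\]
\end{lemma}
\begin{proof}
Integrate the definition of $\ell_{m,k(u)}$.
\end{proof}

A \textit{profile} is a vector $\bm y\ge0$ with $\sum_{k=1}^Ky_kg_k=1$. It lists the time that a finishing policy spends in each mode. Its duration and energy are
\[
D=\sum_k y_k,\qquad Q=\sum_k y_kp_k .
\]
Note that $Q\ge e_1$, and that $\alpha_mD+\beta_mQ\ge1$ for all $m$. The \textit{ordered schedule} of $\bm y$ starts at time $0$ and runs modes $1,\dots,K$ in this order for times $y_1,\dots,y_K$. Let $U_{\bm y}(t)$ be the energy it uses by time $t$, and let
\[
\sigma_j=\max\{t\in[0,D]:U_{\bm y}(t)\le e_j\},\quad 0\le j\le K.
\]
Thus $0=\sigma_0\le\sigma_1\le\dots\le\sigma_K=D$.

\begin{lemma}\label{lem:off}
Let $\bm y$ be a profile.
\begin{enumerate}
\item[(a)] If a feasible policy with profile $\bm y$ finishes at $T$, and $s=T-D$, then $\Gamma(t)\ge t-s$ and $\cE(t)\ge U_{\bm y}(t-s)$ for all $t\in[s,T]$.
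\item[(b)] If $\sigma_j<t\le D$, then $U_{\bm y}(t)\ge e_j+p_{j+1}(t-\sigma_j)$.
\item[(c)] If $j\ge1$ and $0\le t\le\sigma_j$, the ordered schedule sends at least $\alpha_j(d_j-t)$ data after time $t$.
\end{enumerate}
\end{lemma}
Part (a) is the form in which we use an observation of \cite[Lemmas 1 and 2]{NSV}: an offline policy may be taken to have non-decreasing powers and no breaks.
\begin{proof}
(a) By time $t$ the policy has been \textit{on} for at least $D-(T-t)=t-s$. The cheapest $t-s$ units of its \textit{on} time cost $U_{\bm y}(t-s)$.

(b) Modes $1,\dots,j$ use energy $\sum_{k\le j}y_kg_ke_k\le e_j$, so they are over by time $\sigma_j$. Also $U_{\bm y}(\sigma_j)=e_j$, since $\sigma_j<D$.

(c) The data sent by time $t$ is at most $\alpha_jt+\beta_je_j$. Subtract this from $1$ and use \eqref{eq:line}.
\end{proof}

For a profile $\bm y$ and $1\le m\le K$, define
\begin{align}
I&=\max_{1\le i<K}\min(\sigma_i,d_{i+1}),\label{eq:I}\\
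J_m&=\max(I,\sigma_{m-1}),\nonumber\\
\Phi_m&=\frac{1-\beta_mQ}{\alpha_m}+(1-\lambda_m)I+\lambda_mJ_m,\nonumber
\end{align}
where $I=0$ if $K=1$. We will see that an online algorithm can be kept \textit{off} until time $I$, and kept below mode $m$ until time $J_m$. The constant of the table is
\begin{equation}
\rho=\max_{1\le m\le K}\ \ \max_{\bm y:\,D\le d_{m-1}}\ \frac{\Phi_m}{D}. \label{eq:rho}
\end{equation}

To compute it, note that
\[
\sigma_j=\max\Big\{\sum_ku_k:\ 0\le\bm u\le\bm y,\ \sum_kp_ku_k\le e_j\Big\}.
\]
Hence $\sigma_j$ is continuous, concave and piecewise linear in $\bm y$, and the maximum in \eqref{eq:rho} is attained. Once we fix $m$, the index $i$ in \eqref{eq:I}, and one of the two terms of $J_m$, what remains is a linear-fractional program. By the transformation of \cite{CC}, $\rho$ is the largest of the values of $O(K^2)$ linear programs with $O(K)$ variables each.

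The profile that uses only mode $j$ has $D=\sigma_j=d_j$ and $\Phi_j\ge d_j+d_{j+1}$. Therefore
\begin{equation}
\rho\ge1+d_{j+1}/d_j,\qquad 1\le j\le K. \label{eq:pure}
\end{equation}

\section{Lower Bound}
As in \cite{Vaze,SNV}, we compare inputs that share a prefix. Here the prefix is completed to exactly the resources needed by one mode. Different completions then force different modes.

\begin{lemma}\label{lem:forced}
Consider a possibly randomized online algorithm with finite competitive ratio, and let $1\le i\le K$. Suppose the arrivals strictly before time $t$ total at most $e_i$ energy and at most $d_i$ \textit{on} time. Then, with probability one, the algorithm spends zero time in modes other than $0$ and $i$ before $t$.
\end{lemma}
\begin{proof}
Keep the arrivals before $t$, raise the totals to exactly $(e_i,d_i)$ at time $t$, and add nothing later. On this input $\Toff\le t+d_i$, so the algorithm finishes with probability one.

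Let $a+cp$ be a supporting line of $g$ at $p_i$. Then $a,c>0$, and the line meets $g$ only at $p_i$. A policy that finishes at time $T$ satisfies
\[
1=B(T)\le aO(T)+cU(T)\le ad_i+ce_i=1 .
\]
Equality forces power $p_i$ at almost all \textit{on} times. Before $t$, the algorithm behaves in the same way on the original input.
\end{proof}
The lemma does not depend on harvesting stopping forever. If harvesting resumes at time $M$, a violation of probability $\pi>0$ gives $\mathbb{E}[\Ton]\ge\pi M$, and $M$ is arbitrary.

\begin{theorem}\label{th:lower}
For every table, every online algorithm, deterministic or randomized, has competitive ratio at least $\rho$.
\end{theorem}
\begin{proof}
Assume the ratio is finite. Let $m$ and $\bm y$ attain \eqref{eq:rho}, and write $J=J_m$. Consider the input
\[
(\cE(t),\Gamma(t))=
\begin{cases}
(U_{\bm y}(I),\,I),&0\le t<I,\\
(U_{\bm y}(J),\,J),&I\le t<J,\\
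(Q,\,D),&t\ge J.
\end{cases}
\]
The ordered schedule is feasible, so $\Toff\le D$. The statements below hold with probability one, and up to null sets of times.

If $I>0$, let $i$ attain \eqref{eq:I}. Before time $I$ the energy harvested is at most $e_i<e_{i+1}$, and the \textit{on} time harvested is at most $d_{i+1}<d_i$. Lemma~\ref{lem:forced} applies to both $i$ and $i+1$, so the algorithm is \textit{off} on $[0,I)$.

If $J>I$, then $m\ge2$ and $J=\sigma_{m-1}\le D\le d_{m-1}$. By Lemma~\ref{lem:forced}, only modes $0$ and $m-1$ are used before $J$. In these modes the message cannot be completed before time $d_{m-1}\ge J$.

In all cases, $\Ton\ge J$ and $L_m(J)\ge I+\lambda_m(J-I)$. The algorithm uses at most $Q$ energy, so Lemma~\ref{lem:id} at $t=\Ton$ gives $\Ton\ge\Phi_m=\rho D\ge\rho\Toff$.
\end{proof}

\begin{corollary}\label{cor:cont}
If all powers $p>0$ are allowed and $g$ is increasing and strictly concave, then every randomized online algorithm has competitive ratio at least $2$.
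\end{corollary}
\begin{proof}
The proof of Lemma~\ref{lem:forced} applies to any power. Take $0<p<p'$. Supply energy $p/g(p)$ and \textit{on} time $1/g(p')$ at time $0$. At time $1/g(p')$, raise the total \textit{on} time to $1/g(p)$. Then $\Toff\le1/g(p)$. An algorithm with finite ratio is \textit{off} until $1/g(p')$, and afterwards can finish only at power $p$. Its ratio is at least $1+g(p)/g(p')$. Let $p'\downarrow p$.
\end{proof}

\section{Online Algorithm}
We now show that $\rho$ is achievable. The starting rule of \cite{NSV} is not enough for this. Supply $(1-\epsilon)(e_K,d_K)$ at time $0$, and $\epsilon(e_K,d_K)$ at time $(1-\epsilon)d_K$. Then $\Toff=d_K$, while an algorithm that waits until the whole message is affordable needs at least $(2-\epsilon)d_K$.

\textit{Notation:} For $t<\Ton$, let $b(t)=1-B(t)>0$, $\Er(t)=\cE(t)-U(t)$ and $\Gr(t)=\Gamma(t)-O(t)$. Define the surpluses
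\begin{align*}
X_j&=\Er-e_jb,&&0\le j\le K,\\
Y_j&=\Gr-d_jb,&&1\le j\le K+1.
\end{align*}
Here $X_j$ strictly decreases and $Y_j$ strictly increases in $j$. Both can jump only upwards, at arrivals. Between arrivals they are constant in mode $0$, while in mode $k\ge1$,
\begin{equation}
\dot X_j=(e_j-e_k)g_k,\qquad \dot Y_j=(d_j-d_k)g_k. \label{eq:drift}
\end{equation}

\textit{Algorithm $\RU$:} At each time, stay \textit{off} if $\Er=0$. Otherwise, let the \textit{level} $j$ be the largest index in $\{1,\dots,K\}$ with
\[
\Er>e_{j-1}\,b .
\]
Use mode $j$ if
\[
\Gr>d_{j+1}\,b ,
\]
and stay \textit{off} if not.

The two tests are $X_{j-1}>0$ and $Y_{j+1}>0$. They imply that both batteries are nonempty, so the rule is feasible. It also switches at most twice between arrivals before it finishes. Indeed, in mode $j$ the surplus $X_j$ is constant, so the mode lasts until $Y_{j+1}$ or $X_{j-1}$ reaches zero. In the first case the link is \textit{off} until the next arrival. In the second case it is \textit{off} if $j=1$. If $j>1$, the level becomes $j-1$ and stays there, because $X_{j-1}$ is constant in mode $j-1$, and that mode is used while $Y_j>0$.

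\textit{Example:} Let $g(p)=\log_2(1+p)$, $p_1=1$ and $p_2=3$, so that $(e_1,d_1)=(1,1)$ and $(e_2,d_2)=(\frac32,\frac12)$. An initial harvest of $(\frac65,\frac25)$ does not suffice for the message. Still, $\RU$ sends $\frac25$ of it in mode $2$, and then waits. With an initial harvest of $(1,\frac12)$ it stays \textit{off}, as Lemma~\ref{lem:forced} requires. If $(\frac38,\frac18)$ then arrives at time $\frac12$, it finishes at $\frac98$. An offline policy uses mode $1$ until $\frac14$ and finishes in mode $2$ at $\frac58$. The ratio is $\frac95$.

\begin{lemma}\label{lem:inv}
Under $\RU$, a surplus that is nonnegative stays nonnegative. In particular, once mode $k\ge1$ has been used, $X_{k-1}\ge0$ and $Y_{k+1}\ge0$ at all later times before $\Ton$.
\end{lemma}
Thus a negative $X_j$ shows that no mode above $j$ has been used, and a negative $Y_j$ shows that none of the modes $1,\dots,j-1$ has been used.
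\begin{proof}
By \eqref{eq:drift}, $X_j$ decreases only in a mode $k>j$, and then $X_j\ge X_{k-1}>0$. Likewise, $Y_j$ decreases only in a mode $1\le k<j$, and then $Y_j\ge Y_{k+1}>0$.
\end{proof}

For the next two lemmas, fix a feasible offline policy with profile $\bm y$ that finishes at a time $T<\Ton$, and let $s=T-D$. The quantities $D,Q,\sigma_j,I,J_j$ refer to $\bm y$. The mode $k(t)$, the surpluses, and $U,O,B,L_m$ refer to $\RU$. For $t\in[T,\Ton)$, let $m(t)$ be the largest $j$ with $X_j(t)\ge0$.

\begin{lemma}\label{lem:after}
Let $m=m(T)$. Then $m\ge1$, no mode above $m+1$ is used before $T$, and
\begin{align}
\Ton&\le T+d_m,\label{eq:crude}\\
\Ton&\le\frac{1-\beta_mQ}{\alpha_m}+L_m(T).\label{eq:fine}
\end{align}
\end{lemma}
\begin{proof}
Fix $t\in[T,\Ton)$ and let $n=m(t)$. By Lemma~\ref{lem:inv}, no mode above $n+1$ has been used. If $n=0$, then \eqref{eq:drift} gives $X_1(t)=\cE(t)-e_1\ge Q-e_1\ge0$, a contradiction. So $n\ge1$.

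We first show that the algorithm transmits at time $t$. By \eqref{eq:line},
\[
Z:=\alpha_n\Gr+\beta_n\Er-b=\alpha_nY_n+\beta_nX_n .
\]
If one of the modes $1,\dots,n-1$ has been used, then $Y_n\ge0$, and so $Z\ge0$. Otherwise all data was sent in modes on line $n$, so that $B=\alpha_nO+\beta_nU$ and
\[
Z=\alpha_n\Gamma(t)+\beta_n\cE(t)-1\ge\alpha_nD+\beta_nQ-1\ge0 .
\]
If $n=K$, then $\beta_K=0$ gives $Y_{K+1}>Y_K\ge0$. If $n<K$, then also $Z=\alpha_nY_{n+1}+\beta_nX_{n+1}$, and $X_{n+1}<0$ gives $Y_{n+1}>0$. The level is $n$ or $n+1$, so the second test is passed. Thus the mode at time $t$ is $n$ or $n+1$.

Next, let
\[
W(t)=\max_{1\le j\le K}\frac{b(t)-\beta_j\Er(t)}{\alpha_j}.
\]
By Lemma~\ref{lem:id}, each term is a lower bound on the time needed to send $b$ data with energy $\Er$. The term $j=n$ is such a time. For $n=K$, use mode $K$. For $n<K$ we have $e_nb\le\Er<e_{n+1}b$, so a mixture of modes $n$ and $n+1$ sends $b$ with exactly this energy. Hence the maximum is attained at $j=n$, and $0<W\le d_nb$.

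Arrivals do not increase $W$. Between arrivals $W$ is continuous. It decreases at rate one, because $m(t)$ is non-decreasing, hence piecewise constant, and the current mode lies on line $m(t)$. Therefore $\Ton\le T+W(T)$, which gives \eqref{eq:crude}. By Lemma~\ref{lem:id},
\[
T+W(T)=\frac{1-\beta_m\cE(T)}{\alpha_m}+L_m(T),
\]
and $\cE(T)\ge Q$ gives \eqref{eq:fine}.
\end{proof}

Let $N_j(t)$ be the time in $[0,t]$ that the algorithm spends in modes below $j$, including mode $0$.

\begin{lemma}\label{lem:slow}
For $1\le j\le K$, $N_j(T)\le s+J_j$.
\end{lemma}
The algorithm may pause and slow down many times. The lemma bounds the total length of these periods by the offline idle time $s$ plus the time $J_j$ that appears in the lower bound.
\begin{proof}
We first show that, for $1\le i\le K$,
\begin{equation}
N_i(T)\le s+\max(\sigma_{i-1},d_{i+1}). \label{eq:Ni}
\end{equation}
The function $N_i$ is continuous and grows only when $k(t)<i$. So it is enough to bound $N_i(t)$ at a time $t\le T$ with $k(t)<i$. We may assume $t>s+\sigma_{i-1}$, since $N_i(t)\le t$. Let $w=t-N_i(t)$ be the time spent so far in modes $i$ and above.

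\textit{Case 1: $X_{i-1}(t)\le0$.} Then $X_i(t)<0$, so no mode above $i$ has been used. By \eqref{eq:drift}, modes below $i$ do not decrease $X_{i-1}$, and mode $i$ decreases it at rate at most $p_i$. With Lemma~\ref{lem:off}(a) and (b),
\begin{align*}
0\ge X_{i-1}(t)&\ge\cE(t)-e_{i-1}-p_iw\\
&\ge p_i(t-s-\sigma_{i-1}-w).
\end{align*}
Hence $N_i(t)\le s+\sigma_{i-1}$.

\textit{Case 2: $X_{i-1}(t)>0$.} The level is some $n\ge i$. As $k(t)<i$, the second test has failed, so $Y_i<Y_{i+1}\le Y_{n+1}\le0$. None of the modes $1,\dots,i-1$ has been used, and thus $O(t)=w$. By Lemma~\ref{lem:off}(a),
\[
t-s-w\le\Gr(t)\le d_{i+1}b(t)\le d_{i+1}.
\]
Hence $N_i(t)\le s+d_{i+1}$. This proves \eqref{eq:Ni}.

Now let $i\ge j$ be the smallest index with $d_{i+1}\le I$. It exists because $d_{K+1}=0$. If $i=j$, then \eqref{eq:Ni} gives the lemma. If $i>j$, then $d_i>I\ge\min(\sigma_{i-1},d_i)$, so $\sigma_{i-1}\le I$. Then $N_j(T)\le N_i(T)\le s+I$.
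\end{proof}

\begin{theorem}\label{th:upper}
For every table, $\RU$ is $\rho$-competitive. Hence $\rho$ is the optimal competitive ratio for both deterministic and randomized algorithms.
\end{theorem}
\begin{proof}
Let a feasible offline policy finish at $T$. We show that $\Ton\le\rho T$. Since $\rho\ge1$, assume $T<\Ton$, and let $m=m(T)$.

If $D>d_{m-1}$, then $m\ge2$, and \eqref{eq:crude} and \eqref{eq:pure} give
\[
\Ton\le(1+d_m/d_{m-1})T\le\rho T .
\]

Suppose $D\le d_{m-1}$. No mode above $m+1$ is used before $T$. Modes $m$ and $m+1$ have no loss, mode $m-1$ has loss $\lambda_m$, and lower modes have loss at most $1$. So, with $N_0=0$,
\begin{equation}
L_m(T)\le(1-\lambda_m)N_{m-1}(T)+\lambda_mN_m(T). \label{eq:L}
\end{equation}
For $m\ge2$ we have $\sigma_{m-2}=\min(\sigma_{m-2},d_{m-1})\le I$, and so $J_{m-1}=I$. Lemma~\ref{lem:slow} now gives $L_m(T)\le s+(1-\lambda_m)I+\lambda_mJ_m$. By \eqref{eq:fine},
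\[
\Ton\le s+\Phi_m\le s+\rho D\le\rho T .
\]
Optimality follows from Theorem~\ref{th:lower}.
\end{proof}

\section{Value of the Optimal Ratio}
In this section we evaluate \eqref{eq:rho}. For $1\le j<K$, let
\[
h_j=\alpha_j(d_j-d_{j+1})=(1-\beta_je_j)\Big(1-\frac{g_j}{g_{j+1}}\Big).
\]
This number lies in $(0,1)$. It is the part of the message that cannot be sent with energy $e_j$ and \textit{on} time $d_{j+1}$.

\begin{lemma}\label{lem:h}
For $1\le j<K$, $\rho\ge1+1/(1+h_j)$.
\end{lemma}
\begin{proof}
Since $p_jd_{j+1}<e_j<p_{j+1}d_{j+1}$, we can run mode $j$ and then mode $j+1$ so as to use energy $e_j$ in time $d_{j+1}$. This leaves $h_j$ data, which we send in mode $j+1$. The resulting profile has $\sigma_j=d_{j+1}$ and $D=(1+h_j)d_{j+1}\le d_j$. Both modes lie on line $j$, so $\Phi_j\ge D+I\ge D+d_{j+1}$.
\end{proof}

\begin{theorem}\label{th:value}
\begin{enumerate}
\item[(a)] If $K=1$, then $\rho=1$. If $K\ge2$, then $3/2<\rho<2$.
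\item[(b)] If $K=2$, then $\rho=1+1/(1+h_1)$. Every value in $(3/2,2)$ occurs for some $g$ and some table with two modes.
\item[(c)] If $K=2$ and the receiver is known to be unconstrained ($\Gamma\equiv\infty$), the optimal ratio, deterministic or randomized, is $1+(1-g_1/g_2)\,e_1/e_2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) For $K=1$, $\Phi_1=D$. Let $K\ge2$. Lemma~\ref{lem:h} gives $\rho>3/2$. If $i$ attains \eqref{eq:I}, Lemma~\ref{lem:off}(c) shows that at least $h_i>0$ data is sent after time $I$. So $I<D$. Further, $(1-\beta_mQ)/\alpha_m\le D$, $J_m\le D$, $J_1=I$, and $\lambda_m<1$ for $m\ge2$. Hence $\Phi_m<2D$ always. As the maximum in \eqref{eq:rho} is attained, $\rho<2$.

(b) Write $\sigma=\sigma_1\in[e_1/p_2,d_1]$. The ordered schedule uses energy $e_1$ by time $\sigma$, and then sends the remaining $\alpha_1(d_1-\sigma)$ data in mode $2$. So
\begin{equation}
D=\sigma+\alpha_1d_2(d_1-\sigma). \label{eq:D2}
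\end{equation}
As $0<\alpha_1d_2<1$, both $D$ and $\sigma/D$ increase with $\sigma$. Therefore $\Phi_1/D=1+\min(\sigma,d_2)/D$ is largest at $\sigma=d_2$, where it equals $1+1/(1+h_1)$. Also
\[
\Phi_2=d_2+I+\lambda_2(\sigma-d_2)^+\le I+\max(d_2,\sigma)\le\Phi_1 .
\]
Finally, $\beta_1e_1$ is the ratio of the slopes of the chords of $g$ over $[p_1,p_2]$ and $[0,p_1]$. It and $g_1/g_2$ can be chosen independently in $(0,1)$, so $h_1$ takes every value in $(0,1)$.

(c) Run $\RU$ with every $Y_j=\infty$. The second test is always passed, so Lemma~\ref{lem:after} still holds and Case 2 of Lemma~\ref{lem:slow} never occurs. Thus $N_j(T)\le s+\sigma_{j-1}$. By \eqref{eq:fine} and \eqref{eq:L}, either $\Ton\le T$, or $m=2$ and $\Ton\le s+d_2+\lambda_2\sigma$, where $\lambda_2=1-g_1/g_2$. By \eqref{eq:D2}, $(d_2+\lambda_2\sigma)/D$ is a ratio of affine functions of $\sigma$, so it is largest at an endpoint. It equals $1$ at $\sigma=d_1$, and $1+\lambda_2e_1/e_2$ at $\sigma=e_1/p_2$.

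For the lower bound, supply energy $e_1$ at time $0$ and $e_2-e_1$ at time $e_1/p_2<d_2$. Then $\Toff=d_2$. Without the second arrival, any use of mode $2$ would prevent delivery. So an algorithm with finite ratio almost surely avoids mode $2$ before $e_1/p_2$. Lemma~\ref{lem:id} with $m=2$ gives $\Ton\ge d_2+\lambda_2e_1/p_2=(1+\lambda_2e_1/e_2)\,d_2$.
\end{proof}
For the table of the example, parts (b) and (c) give $9/5$ and $4/3$.

\begin{theorem}\label{th:awgn}
Let the rate function be $\log_2(1+p)$, and let the table have rates $\Delta,2\Delta,\dots,K\Delta$, with $\Delta\ge1$ and $K\ge2$. For every message size,
\[
\rho=1+\frac{K(K-1)}{K^2-1-\sum_{i=1}^{K-1}2^{-i\Delta}} .
\]
\end{theorem}
\begin{proof}
Scaling all rates by a common factor does not change \eqref{eq:rho}. So take $g_k=k$ and $p_k=q^k-1$, where $q=2^\Delta\ge2$. For $j<K$,
\begin{gather*}
\beta_j=\frac{1}{q^j(q-1)},\qquad
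\alpha_j=\sum_{i=1}^j(1-q^{-i})\in\Big[\frac j2,\,j\Big),\\
\frac1{2(j+1)}\le h_j=\frac{\alpha_j}{j(j+1)}<\frac1{j+1}.
\end{gather*}
Since $\alpha_{j+1}-\alpha_j<1\le2\alpha_j/j$, the sequence $h_j$ decreases. Put $\kappa=1/(1+h_{K-1})$. The claim is that $\rho=1+\kappa$, and Lemma~\ref{lem:h} gives $\rho\ge1+\kappa$. Note that
\begin{equation}
\frac{K}{K+1}<\kappa<1,\qquad 1-\kappa\le\kappa h_j\quad(1\le j<K). \label{eq:kappa}
\end{equation}

For the upper bound, fix $m$ and a profile with $D\le d_{m-1}$. Write $\lambda=\lambda_m$ and $\Lambda=\sum_ky_k\ell_{m,k}$. By Lemma~\ref{lem:id}, $(1-\beta_mQ)/\alpha_m=D-\Lambda$. So we must show that
\begin{equation}
\kappa D+\Lambda\ge(1-\lambda)I+\lambda J_m. \label{eq:goal}
\end{equation}

We have $\lambda=(1-1/q)/\alpha_m$ for $m<K$, and $\lambda=1/K$ for $m=K$. The sequence $\ell_{m,k}$ is convex in $k$, so $\ell_{m,k}\ge\lambda(m-k)$. Taking $k=0$ for the upper bound, we get
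\[
\frac1{2m}\le\lambda\le\frac1m .
\]
If $m+2\le K$, then $\ell_{m,m+2}=(q-1)/\alpha_m>1/(m+1)$. By convexity, $\ell_{m,k}\ge(k-m-1)/(m+1)$ for $k\ge m+2$. Hence $c+\ell_{m,k}\ge ck/(m+1)$ for all $k$ and all $c\in[0,1]$.

Suppose the ordered schedule sends at least $z$ data after time $t\le D$. Integrate $c+\ell_{m,k}$ along it, using $\ell_{m,k}\ge\lambda(m-k)^+$ before $t$, and the last bound after $t$. This gives
\begin{equation}
cD+\Lambda\ge ct+\lambda(mt-1+z)^++\frac{cz}{m+1}. \label{eq:key}
\end{equation}
Let $i$ attain \eqref{eq:I}. By Lemma~\ref{lem:off}(c), we may use $z=h_i$ at $t=I$. We consider three cases, which cover all possibilities.

\textit{Case 1: $\sigma_{m-1}<I$.} Then $J_m=I$ and $i\ge m$, so $I\le d_{i+1}\le1/(m+1)$. By \eqref{eq:key} with $c=\kappa$ and $t=I$, and by \eqref{eq:kappa},
\[
\kappa D+\Lambda\ge\kappa I+\frac{\kappa h_i}{m+1}\ge\kappa(1+h_i)I\ge I .
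\]

\textit{Case 2: $I\le\sigma_{m-1}$ and $I\le1/m$.} As $I>0$, we have $m\ge2$. Let $z(t)=\alpha_{m-1}(d_{m-1}-t)$, and let $F(t)$ be the right side of \eqref{eq:key} with $c=\kappa$ and $z=z(t)$. By Lemma~\ref{lem:off}(c), $\kappa D+\Lambda\ge F(t)$ at $t=J_m=\sigma_{m-1}\le d_{m-1}$. So it suffices to prove, for $0\le t\le1/(m-1)$, that
\begin{equation}
F(t)\ge(1-\lambda)\min(t,1/m)+\lambda t. \label{eq:F}
\end{equation}

First let $t\le1/m$. Put $u=1-mt\ge0$ and $h=h_{m-1}$, so that $z=h(1+(m-1)u)$. Let $\mu=\kappa/(m(m+1))$. Then $\mu\le\lambda$, so $\lambda(z-u)^+\ge\mu(z-u)$. Using $(1-\kappa)t\le\kappa h(1-u)/m$, we get
\[
F(t)-t\ge\frac{\kappa z}{m}-\mu u-\frac{\kappa h(1-u)}{m}=(\kappa h-\mu)u\ge0,
\]
because $h\ge1/(2m)$.

On $[1/m,1/(m-1)]$ both sides of \eqref{eq:F} are affine. We have just checked the left endpoint. At the right endpoint $z=0$ and $F=(\kappa+\lambda)/(m-1)$. This is at least $1/m+\lambda/(m-1)$, by \eqref{eq:kappa}. So \eqref{eq:F} holds.

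\textit{Case 3: $I>1/m$.} Then $d_{i+1}>d_m$, so $m\ge3$. Take $c=\kappa-\lambda\in[0,1]$. Since $J_m\le D$, it suffices to prove that $cD+\Lambda\ge(1-\lambda)I$. By \eqref{eq:key} with $t=I$, and by \eqref{eq:kappa},
\begin{align*}
&cD+\Lambda-(1-\lambda)I\\
&\quad\ge-\kappa h_iI+\lambda(mI-1)+h_i\frac{\kappa+m\lambda}{m+1}\\
&\quad=(m\lambda-\kappa h_i)\Big(I-\frac1m\Big)+h_i\frac{m\lambda-\kappa/m}{m+1}.
\end{align*}
Both terms are nonnegative, since $m\lambda\ge1/2$, $h_i<1/2$ and $\kappa/m<1/3$. This proves \eqref{eq:goal}.
\end{proof}

\begin{table}[h]
\centering
\caption{Optimal ratios from Theorem~\ref{th:awgn}, rounded.}
\label{tab}
\begin{tabular}{c|cccc}
 & $K=2$ & $K=3$ & $K=4$ & $K=8$\\\hline
$\Delta=1$ & 1.800 & 1.828 & 1.850 & 1.903\\
$\Delta=2$ & 1.727 & 1.780 & 1.818 & 1.894
\end{tabular}
\end{table}

\textit{Discussion:} With a continuum of powers, the worst-case optimal ratio is $2$ whether or not the receiver harvests \cite{ZZN,SNV}, so the ratio shows no cost for harvesting at the receiver. Theorem~\ref{th:value} shows that this cost is already large for two modes. It also shows that an online algorithm can match the offline optimum with one mode, while any second mode forces a ratio above $3/2$. For the AWGN tables of Theorem~\ref{th:awgn}, the largest possible improvement on the factor $2$ of \cite{NSV} is asymptotically $1/K$; Table~\ref{tab} lists some values. Finally, $\RU$ never computes $\rho$. It attains the optimal ratio on each table from the two battery levels and the amount of data left.

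\end{document}
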